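# CONVERGENCE AND HIDDEN CRITERIA FOR TWO-CLASS LINEAR AUTOMATIC CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An automatic classifier labels each new sample itself and then learns from that label. We ask which decision rules converge whatever the data are. The rules considered separate two classes by a hyperplane that depends analytically on the class frequencies and means. They commute with translations, keep a relative margin to both means, and have a limiting direction as the means merge.

In dimension four or more, such a classifier converges with probability one for every Gaussian mixture if and only if it ascends some clustering criterion. Every other rule fails to converge, with positive probability, on a mixture with four components. In dimension three the same holds under a rank condition, and in dimension one every such rule converges. We also show that the variance-corrected classifier in Ljung's report of 1972, run with a common gain, can fail to converge for every non-zero value of the correction.

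## TABLE OF CONTENTS

1. Automatic classifiers
2. A description of linear classifiers
3. A theorem on convergence
4. Connection between reciprocity and oscillation
5. Applications
6. References

## 1. AUTOMATIC CLASSIFIERS

An automatic classifier is a feedback system. Its estimates determine how the next sample is labelled, and the label determines which estimate is updated.

One of the two examples in Ljung's report [9] is such a system. It compares a scalar sample with the threshold

$$c=\tfrac12(m_A+m_B)+\alpha(\sqrt{v_A}-\sqrt{v_B}),\tag{1.1}$$

where $m$ and $v$ are the estimated means and variances of the classes $A$ and $B$. The rule is written down directly, without an objective function. The report reduces its convergence to the stability of a differential equation, and observes that this equation depends on the distribution of the data.

The user of an automatic classifier does not know that distribution. It is therefore natural to ask: *which rules converge for all data?*

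The familiar convergence results start from a criterion to be optimized. In [11] and [3] it is the within-class variance, for sequential $k$-means and related online algorithms. In [12] the batch algorithm is shown to converge to a single point for subanalytic densities, and in [1] the squared distance is replaced by a Bregman divergence. These results do not tell whether a criterion is needed. We show, for the rules defined in chapter 2 and in dimension at least four, that it is. Whether a rule has a criterion can be decided by differentiating the rule once.

The closest earlier results that we know of concern games. In [6] stochastic fictitious play is shown to converge in potential and zero-sum games for all admissible perturbations. In [5] a mixed equilibrium of a bimatrix game is shown to be asymptotically stable under all perturbed best response dynamics only if the game is equivalent to a zero-sum game. Here the data distribution plays the part of the perturbation. A decision rule, however, is nonlinear and determines its discriminant only up to a positive factor. This leads to the integrability problem known from consumer theory [13], [7]. The counterpart of the zero-sum case turns out to be impossible for a classifier.

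Chapter 2 describes the classifiers and states the main theorem. Sufficiency is proved in chapter 3 and necessity in chapter 4. In chapter 5 the test is applied to some families of rules, and (1.1) is treated.

## 2. A DESCRIPTION OF LINEAR CLASSIFIERS

As in [9], the system is split into an estimator and a controller.

**The estimator.** The classifier starts from $k_0$ given labelled points in $R^d$, with two non-empty classes whose means differ. The later samples $s_k$ are independent with law $\mu$. We take $\mu$ to be a *Gaussian mixture*, meaning a finite mixture of non-singular normal laws. Let $a_k=1$ if $s_k$ is put in class $A$, and $a_k=0$ otherwise. Let $\mathcal F_k$ be generated by the samples up to time $k$. The estimates are

$$p_k=\frac1k\sum_{i\le k}a_i,\qquad m_k=\frac1k\sum_{i\le k}s_i,\qquad z_k=\frac1k\sum_{i\le k}a_i(s_i-m_k).$$

With $q=p(1-p)$, the class means and their difference are

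$$m_A=m+z/p,\qquad m_B=m-z/(1-p),\qquad \Delta=m_A-m_B=z/q.$$

Since $\mu$ has a density, the state $x_k=(p_k,z_k)$ remains a.s. in

$$\Omega=(0,1)\times(R^d\setminus\{0\}).$$

**The controller.** A *rule* is a pair of real analytic functions $u:\Omega\to S^{d-1}$ and $c:\Omega\to R$. The label is

$$a_{k+1}=1\iff u(x_k)\cdot(s_{k+1}-m_k)>c(x_k).$$

The following two conditions are part of the definition of a rule.

(R1) For some $\kappa>0$, each class mean lies on its own side of the hyperplane, at a distance of at least $\kappa|\Delta|$.

(R2) As $r\to0$, $u(p,r\theta)$ tends to a limit $u_0(p,\theta)$, uniformly for $|\theta|=1$ and $p$ in compact subsets of $(0,1)$.

Condition (R1) says that $u\cdot z/p-c$ and $c+u\cdot z/(1-p)$ are both at least $\kappa|z|/q$. Hence

$$u\cdot z\ge2\kappa|z|,\qquad -\frac{1-\kappa}{1-p}\le\frac{c}{u\cdot z}\le\frac{1-\kappa}{p}.\tag{2.1}$$

Put $\psi(s)=(1,s)$ and $\ell(x)=(-c(x),u(x))$. The control vector at time $k$ is

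$$\ell_k=(-c(x_k)-u(x_k)\cdot m_k,\ u(x_k)),$$

so that $a_{k+1}=1$ when $\ell_k\cdot\psi(s_{k+1})>0$. We say that the classifier *converges* if $\ell_k$ does.

**Definition.** A *criterion* for the rule is a smooth function $V$ on $\Omega$ such that $\nabla V=\lambda\ell$ for some function $\lambda>0$.

Putting a sample $s$ in $A$ rather than in $B$ changes $x$ by $\psi(s-m)/k$, to first order. A rule with a criterion thus chooses the label which, to first order, gives the larger $V$.

**Definition.** The *influence form* at $x$ is

$$K_x(\xi,\eta)=\xi\cdot D\ell(x)\eta,\qquad \xi,\eta\in\ell(x)^\perp.$$

The rule is *reciprocal* if $K_x$ is symmetric for all $x$.

Take $m=0$, and let $s$ and $s'$ lie on the decision boundary. Then $K_x(\psi(s),\psi(s'))$ is the rate at which the discriminant at $s$ changes when weight at $s'$ is moved from $B$ to $A$. Reciprocity means that any two doubtful samples influence each other equally.

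**THEOREM 2.1**

For a rule as defined above, consider the following statements.

(a) For every Gaussian mixture and every start, the classifier converges with probability one.

(b) The rule is reciprocal.

(c) The rule has a criterion.

Then:

i) In every dimension, (c) implies (a) and (b).

ii) If $d=1$, all three statements hold.

iii) Let $d\ge4$, or let $d=3$ and $K_x$ be non-singular for some $x$. Then the three statements are equivalent. If they fail, there is a Gaussian mixture with four components for which, from every start, the classifier fails to converge with positive probability.

iv) If $d=2$, (b) does not imply (a).

The proof is completed at the end of chapter 4, except for iv), which is shown in Example 2 of chapter 5. We do not characterize (a) for $d=2$, or for $d=3$ when $K_x$ is singular everywhere.

**Fixed control.** Since rules commute with translations, we assume from now on that $\mu$ has mean zero. Define

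$$h(\ell)=\int(\ell\cdot\psi)_+\,d\mu,\qquad g(\ell)=\int_{\ell\cdot\psi>0}\psi\,d\mu,\qquad G(x)=g(\ell(x)).$$

Where the last $d$ components of $\ell$ are not all zero, $h$ is analytic, $\nabla h=g$, and $g(\ell)\in\Omega$. Furthermore $h$ is the support function of the compact convex set

$$Z=\Big\{\int\varphi\,\psi\,d\mu:\ 0\le\varphi\le1\Big\},$$

which is the lift zonoid of $\mu$ [8].

The function $G$ is the long-time range description of [9]. The estimator consists of running averages, which is the basic case of the "class A algorithms" introduced there. We use this property in the following form.

**LEMMA 2.1**

Let $\bar x_k=\frac1k\sum_{i=k_0}^{k-1}g(\ell_i)$. Then $\bar x_k\in Z$, and with probability one

$$m_k=O(k^{-1/3}),\qquad x_k-\bar x_k=O(k^{-1/3}).$$

Consequently, outside a null set, the classifier converges if and only if $x_k$ converges in $\Omega$. The limit then satisfies $G(x)=x$.

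**PROOF**

The set $Z$ is convex and contains $0$, so $\bar x_k\in Z$. Both $s_{i+1}$ and $a_{i+1}\psi(s_{i+1})-g(\ell_i)$ are martingale differences with bounded variances. Since $\sum k^{-4/3}<\infty$, their partial sums are $o(k^{2/3})$ a.s. This gives the two estimates. If $\ell_k\to\ell_\infty$, then $x_k\to g(\ell_\infty)\in\Omega$. The remaining assertions follow by continuity. Q.E.D.

## 3. A THEOREM ON CONVERGENCE

### 3.1. Heuristic approach

The differential equation associated with the classifier is $\dot x=G(x)-x$. The point $G(x)$ maximizes $\ell(x)\cdot y$ over $y\in Z$. If $\ell$ is parallel to $\nabla V$, the equation is thus a continuous version of the Frank–Wolfe method [4], and $V$ increases inside $Z$. The data determine the shape of $Z$ but not $V$, so one criterion serves for all data.

To turn this into a proof we must construct $V$, keep the state away from the boundary of $\Omega$, and exclude a slow drift along a continuum of stationary points. Below, $C$ denotes finite positive constants, which may change from line to line.

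### 3.2. Construction of the criterion

**LEMMA 3.1**

Assume that the rule has a criterion, or that it is reciprocal and $d\ne2$. Then:

i) It has an analytic criterion $V$ such that

$$V(p,z)\le\log|z|-(1-\kappa)\log q+C.\tag{3.1}$$

ii) There is a locally Lipschitz function $F$ on $(0,1)\times S^{d-1}$ such that $N(p,y)=|y|e^{-F(p,\theta)}$, where $\theta=y/|y|$, satisfies

$$\nabla_yN=e^{-F}\,u_0/(u_0\cdot\theta)\qquad(y\neq0).$$

**PROOF**

Let $\omega=\ell\cdot dx=u\cdot dz-c\,dp$. With $z=e^\rho\theta$, the equation $\omega=0$ reads

$$d\rho=\frac{c}{u\cdot z}\,dp-\frac{u\cdot d\theta}{u\cdot\theta}.\tag{3.2}$$

By (2.1) the coefficients are bounded, uniformly in $\rho$, on compact subsets of the base $(0,1)\times S^{d-1}$. Every smooth path in the base can therefore be lifted to a solution of (3.2), from any initial $\rho$.

On $\ell^\perp$ we have $d\omega(\eta,\xi)=K_x(\xi,\eta)-K_x(\eta,\xi)$. Reciprocity is thus the Frobenius condition for (3.2). It holds when there is a criterion, since $\lambda K_x$ is then a restriction of the Hessian of that criterion.

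By the lifting property, each maximal integral manifold is a covering space of a component of the base. If $d\ne2$, the components are simply connected, so the integral manifolds are graphs. They are graphs also when a criterion exists, because a criterion is constant on them and strictly increasing in $\rho$.

Fix a point $(1/2,\theta_0)$ in each component of the base. Let $\rho=F_v(p,\theta)$ be the graph that takes the value $v$ there. By the dependence of solutions of differential equations on their initial values, $F_v(p,\theta)$ is analytic in all variables and $\partial F_v/\partial v>0$. Define $V$ by $\rho=F_V(p,\theta)$. Then $V$ is analytic, increasing in $\rho$ with positive derivative, and constant on the integral manifolds. It is therefore a criterion.

To obtain (3.1), integrate (3.2) from $(p,\theta)$ to $(1/2,\theta)$ and then along a great circle to $(1/2,\theta_0)$, using (2.1).

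The functions $F_v-v$ vanish at the fixed points and are locally Lipschitz, uniformly in $v$. Along some sequence $v\to-\infty$ they converge locally uniformly to a function $F$. By (3.2) and (R2), their $\theta$-gradients converge locally uniformly to $\theta-u_0/(u_0\cdot\theta)$. Since $\nabla_yN=e^{-F}(\theta-\nabla_\theta F)$, ii) follows. Q.E.D.

### 3.3. The classes do not degenerate

**LEMMA 3.2**

For every rule, $\liminf p_k(1-p_k)>0$ a.s.

**PROOF**

Let $\Sigma_j$ be the covariances of the components of $\mu$. Put

$$\tau(u)=\max_j(u\cdot\Sigma_ju)^{1/2},\qquad \|s\|=\max_{|u|=1}u\cdot s/\tau(u).$$

Choose $\beta$ with $(1-\kappa)/2<\beta<1/2$. Since $\|s\|\le|\Sigma_j^{-1/2}s|$ for each $j$, the function $\exp(\beta\|s\|^2)$ is $\mu$-integrable. Jensen's inequality and the law of large numbers give, with a random $C$,

$$\exp(\beta\|m_A\|^2)\le\frac1{kp_k}\sum_{i\le k}\exp(\beta\|s_i\|^2)\le C/p_k.$$

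By (2.1), the threshold $t=u\cdot m_k+c$ satisfies $t/\tau(u)\le(1-\kappa)\|m_A\|+C$. Consider the component for which $\tau(u)$ is attained. Since $(1-\kappa)^2/2<(1-\kappa)\beta$, its normal tail gives

$$\pi_k:=P(a_{k+1}=1\mid\mathcal F_k)\ge C^{-1}\exp\big(-(1-\kappa)\beta\|m_A\|^2\big)\ge C^{-1}p_k^{1-\kappa}.$$

As $p_k\ge1/k$, the sum $L_k=\sum_{k_0\le i<k}\pi_i$ diverges. By Lévy's extension of the Borel–Cantelli lemma [15], it follows that $kp_k/L_k\to1$. For large $k$ we therefore have $L_{k+1}-L_k\ge C^{-1}(L_k/k)^{1-\kappa}$ and $L_{k+1}\le2L_k$. Hence

$$L_{k+1}^\kappa-L_k^\kappa\ge C^{-1}k^{\kappa-1}.$$

Summation gives $\liminf L_k/k>0$, and so $\liminf p_k>0$. Class $B$ is treated in the same way. Q.E.D.

**LEMMA 3.3**

If the rule has a criterion, then $P(z_k\to0)=0$.

**PROOF**

Fix $\varepsilon>0$, and let $0<\eta<\varepsilon/2$. Call the time $k$ *good* if

$$\varepsilon\le p_k\le1-\varepsilon,\qquad |z_k|\le\eta,\qquad |m_k|\le\eta,\qquad k\ge1/\eta.$$

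By Lemmas 2.1 and 3.2 it suffices to show the following. For small $\eta$ and each $k_1$, the event $\mathcal E$ that all $k\ge k_1$ are good has probability zero. The constants below do not depend on $\eta$.

Put $Y_k=kz_k$ and $R_k=N(p_k,Y_k)$, with $N$ from Lemma 3.1. At good times $R_k$ is comparable to $|Y_k|$. We have

$$Y_{k+1}-Y_k=\frac k{k+1}(a_{k+1}-p_k)(s_{k+1}-m_k).\tag{3.3}$$

At a good time, replacing $p_k$ by $p_{k+1}$ changes $N(\cdot,Y_{k+1})$ by at most

$$C|Y_{k+1}|/(k+1)\le C\eta(1+|s_{k+1}|).$$

Since $N$ is Lipschitz in $y$, it follows that

$$|R_{k+1}-R_k|\le C(1+|s_{k+1}|).\tag{3.4}$$

The gradient $\nabla_yN$ is continuous and homogeneous of degree zero. By dominated convergence,

$$E(R_{k+1}-R_k\mid\mathcal F_k)=\nabla_yN(p_k,Y_k)\cdot\int_{u\cdot s>t}s\,d\mu+O(\eta)+o(1).$$

Here $u=u(x_k)$, $|t|\le C\eta$, and $o(1)\to0$ uniformly as $|Y_k|\to\infty$. Since $\mu$ has mean zero and a positive density, $u\cdot\int_{u\cdot s>t}s\,d\mu$ is bounded below by a positive constant for $|u|=1$, $|t|\le1$. By (R2), $u$ is close to $u_0$ when $\eta$ is small. Hence there are $b>0$ and $L$ such that, for all small $\eta$,

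$$E(R_{k+1}-R_k\mid\mathcal F_k)\ge b\quad\text{at good times with }R_k\ge L.\tag{3.5}$$

By (3.4) and (3.5) there is $\beta>0$ such that $e^{-\beta R_k}$ is a supermartingale as long as the times are good and $R_k\ge L$. From a value above $L+1$, the probability of returning below $L$ before a bad time is thus at most $e^{-\beta}$.

At a good time with $R_k<L$, the next value exceeds $L+1$ with conditional probability at least some $b'>0$. This follows from (3.3), because $|a_{k+1}-p_k|\ge\varepsilon$ and $\mu$ has unbounded support.

Each visit below $L$ is therefore the last one before a bad time with conditional probability at least $b'(1-e^{-\beta})$. On $\mathcal E$ there are a.s. only finitely many visits. By (3.4), (3.5) and the strong law for martingales, $\liminf R_k/k\ge b$ a.s. on $\mathcal E$. But on $\mathcal E$ we have $R_k/k=N(p_k,z_k)\le C\eta$, which is less than $b$ for small $\eta$. Q.E.D.

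### 3.4. Convergence to a point

We use the inequality of Łojasiewicz [10]. If $W$ is real analytic near $\ell^*$, then for some $\nu\in[1/2,1)$

$$|W(\ell)-W(\ell^*)|^\nu\le C|\nabla W(\ell)|\quad\text{near }\ell^*.$$

The way in which it yields a finite path length is standard. See [2] for learning dynamics and [12] for clustering.

**THEOREM 3.1**

If the rule has a criterion, then for every Gaussian mixture and every start, $x_k$ converges in $\Omega$ with probability one.

**PROOF**

Take $V$ from Lemma 3.1. For $(p,z)\in Z$ we have $z=\int\varphi s\,d\mu=-\int(1-\varphi)s\,d\mu$, so Hölder's inequality gives $|z|\le Cq^{1-\kappa/2}$. Together with (3.1), this shows that every set

$$Z_a=\{x\in Z\cap\Omega:\ V(x)\ge a\}$$

is compact. Define

$$\gamma(x)=\nabla V(x)\cdot(G(x)-x)=\lambda(x)\,[h(\ell(x))-\ell(x)\cdot x].$$

This is non-negative on $Z\cap\Omega$. We need two inequalities on $Z_a$.

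The first is

$$|G(x)-x|^2\le C\gamma(x).\tag{3.6}$$

Indeed, for $\ell=\ell(x)$ and small vectors $e$,

$$(\ell+e)\cdot x\le h(\ell+e)\le h(\ell)+e\cdot G(x)+C|e|^2.$$

Taking $e$ to be a small fixed multiple of $x-G(x)$ gives (3.6).

The second is that for each $v$ there is $\nu\in[1/2,1)$ such that

$$|V(x)-v|^{2\nu}\le C\gamma(x)\quad\text{when }|V(x)-v|\text{ is small.}\tag{3.7}$$

By compactness it is enough to prove this near each $x^*\in Z_a$ with $V(x^*)=v$. The case $\gamma(x^*)>0$ is trivial. Otherwise $G(x^*)=x^*$ by (3.6).

Consider the criterion as a function of the control, $W=V\circ g$. It is analytic near $\ell(x^*)$, and $\nabla W(\ell)=D^2h(\ell)\nabla V(g(\ell))$. Since $h$ is homogeneous of degree one, $D^2h(\ell(x))\nabla V(x)=0$. Therefore

$$|V(G(x))-v|^\nu\le C|\nabla W(\ell(x))|\le C|G(x)-x|\le C\gamma(x)^{1/2}.$$

Taylor's formula and (3.6) also give $|V(G(x))-V(x)|\le C\gamma(x)$. This proves (3.7).

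Now fix a realization for which the estimates of Lemma 2.1 hold and $z_k\not\to0$. The part of $Z$ where $|z|\ge\varepsilon$ is compact in $\Omega$, so $\bar x_k$ visits some $Z_{a+1}$ infinitely often. Write $\gamma_k=\gamma(\bar x_k)$. If $k$ is large and $\bar x_k\in Z_a$, then

$$\bar x_{k+1}-\bar x_k=\frac{G(\bar x_k)-\bar x_k+O(k^{-1/3})}{k+1},\tag{3.8}$$

$$V(\bar x_{k+1})\ge V(\bar x_k)+\frac{\gamma_k}{k+1}-Ck^{-4/3}.$$

The errors are summable. After a sufficiently late visit to $Z_{a+1}$, the sequence therefore stays in $Z_a$, and $V(\bar x_k)$ tends to a limit $v$.

For a large constant $D$, the numbers $e_k=v-V(\bar x_k)+Dk^{-1/3}$ eventually satisfy

$$e_k-e_{k+1}\ge\frac{\gamma_k+k^{-1/3}}{k+1},$$

and so decrease to zero. By (3.7), $e_k^{2\nu}\le C(\gamma_k+k^{-1/3})$. Concavity, (3.6) and (3.8) now give

$$e_k^{1-\nu}-e_{k+1}^{1-\nu}\ge(1-\nu)e_k^{-\nu}(e_k-e_{k+1})\ge\frac{(\gamma_k+k^{-1/3})^{1/2}}{C(k+1)}\ge C^{-1}|\bar x_{k+1}-\bar x_k|.$$

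The left member is summable. Hence $\bar x_k$, and with it $x_k$, converges to a point of $Z_a$. Q.E.D.

## 4. CONNECTION BETWEEN RECIPROCITY AND OSCILLATION

The plan of this chapter is as follows. Two small clusters placed on the decision boundary behave like a network of two neurons, with couplings given by the influence form. If one excites and the other inhibits, they can oscillate, as in [16]. We first prove this. We then show that a rule which is not reciprocal has such a pair of boundary points, under the assumptions of Theorem 2.1 iii).

**LEMMA 4.1**

For $w=(y,\xi)\in R^2\times R^n$, let

$$b_0(w)=(-Dy+f(y,\xi),\ -D'\xi),$$

where $D$ and $D'$ are positive diagonal matrices and $f$ is bounded and continuously differentiable. Assume that $y=0$ is the only zero of $-Dy+f(y,0)$, and that both eigenvalues of the Jacobian there have positive real parts.

Then there are a compact set $T$, a non-empty open set $U\subset T$ and $\varepsilon>0$ with the following property. Let $b$ be continuous, with $|b-b_0|<\varepsilon$ on $T$. Let $w_{k+1}=w_k+X_{k+1}/(k+1)$ be adapted, and assume that

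$$E(X_{k+1}\mid\mathcal F_k)=b(w_k),\qquad E(|X_{k+1}|^2\mid\mathcal F_k)\le M\qquad\text{when }w_k\in T.$$

If $w_{k_1}\in U$, then with conditional probability at least $1-CM/k_1$ the process stays in $T$ and does not converge.

**PROOF**

Choose a positive definite quadratic form $P$ whose derivative along the planar field is positive for small $y\ne0$. Put

$$v_1=r-P(y),\qquad v_2=|y|^2-R^2,\qquad v_3=|\xi|^2-\rho^2,$$

and let $T$ be the set where all $v_i\le0$. Choose $r$ small, $R$ large, and then $\rho$ small. Then $b_0\neq0$ on $T$, and $\nabla v_i\cdot b_0<0$ on $T\cap\{v_i=0\}$. For small $\varepsilon$ and $\eta$ we thus have $b\ne0$ on $T$, and $\nabla v_i\cdot b<0$ on $T\cap\{v_i\ge-\eta\}$. Let $U$ be the set where all $v_i<-\eta$.

Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,-\eta]$ and to $1$ on $[0,\infty)$. The function $J=\sum\chi(v_i)$ has bounded second derivatives. It vanishes on $U$, is at least $1$ outside $T$, and satisfies $\nabla J\cdot b\le0$ on $T$. While $w_k\in T$, the expected increase of $J$ is therefore at most $CM/(k+1)^2$. Stopping at the first exit from $T$ bounds the exit probability by $CM/k_1$.

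On the event of no exit, the series $\sum(X_{k+1}-b(w_k))/(k+1)$ converges a.s. A limit of $w_k$ would then be a zero of $b$, and $T$ contains none. Q.E.D.

Below, $\Phi$ is the standard normal distribution function and $\sigma=2\Phi-1$.

**THEOREM 4.1**

Let $d\ge2$ and $x^*=(p^*,z^*)\in\Omega$. Assume that there are points $t_1,t_2\in R^d$ with $\psi_i=\psi(t_i)\in\ell(x^*)^\perp$, such that the matrix $K_{ij}=K_{x^*}(\psi_i,\psi_j)$ satisfies

$$K_{11}>0,\qquad K_{12}K_{21}<0,\qquad\det K>0.\tag{4.1}$$

Then there is a Gaussian mixture with four components for which, from every start, the classifier fails to converge with positive probability.

**PROOF**

i) *The planar system.* Consider

$$\dot y_i=-y_i+f_i((Ky)_i),\qquad f_i(t)=M_i\sigma(\lambda_it),\qquad i=1,2.\tag{4.2}$$

The heights $M_i>0$ and the slopes $n_i=f_i'(0)>0$ can be chosen freely. Take $M_1=1$. Since $K_{11}K_{22}<\det K$, we can fix $n_2$ such that

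$$n_2\det K>K_{11},\qquad n_2K_{22}<1.$$

At a stationary point, put $t=(Ky)_2$ and $n=f_2(t)/t\in(0,n_2]$, with $n=n_2$ if $t=0$. Then

$$t=\frac{K_{21}y_1}{1-nK_{22}},\qquad (Ky)_1=\frac{K_{11}-n\det K}{1-nK_{22}}\,y_1.$$

As $|y_1|\le1$, $t$ is bounded independently of $M_2$ and $n_1$. For large $M_2$ the number $n$ is therefore so close to $n_2$ that $(Ky)_1$ is a negative multiple of $y_1$. The equation $y_1=f_1((Ky)_1)$ then forces $y_1=0$, and hence $y_2=0$.

The Jacobian at the origin has determinant

$$1-n_2K_{22}+n_1(n_2\det K-K_{11})>0.$$

Its trace is $n_1K_{11}+n_2K_{22}-2$, which is positive for large $n_1$. Thus (4.2) satisfies the assumptions on the planar field in Lemma 4.1.

ii) *The data.* For small $\delta>0$, give the weight $2\delta M_i$ to the normal law with mean $t_i$ and covariance $(\delta/\lambda_i)^2I$. Add two components with covariance $\delta^2I$, whose weights $P_A,P_B$ and means $t_A,t_B$ are defined by

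$$P_A\psi(t_A)=x^*-\delta\sum M_i\psi_i,\qquad P_B\psi(t_B)=\psi(0)-x^*-\delta\sum M_i\psi_i.$$

The mixture has total weight one and mean zero. As $\delta\to0$, the points $t_A$ and $t_B$ tend to the class means of $x^*$. By (R1), these lie strictly on their own sides of the hyperplane.

Introduce scaled estimates $\zeta_k,\eta_k$ by

$$\frac1k\sum_{j\le k}a_j\psi(s_j)=x^*+\delta\zeta_k,\qquad m_k=\delta\eta_k.$$

They obey a recursion with gain $1/(k+1)$. For bounded $(\zeta,\eta)$ the discriminant at $t_i$ is

$$\delta\,[\psi_i\cdot D\ell(x^*)\zeta+L_i\eta]+O(\delta^2),$$

with $L_i$ linear. A sample from the $i$th small component goes to $A$ with probability $\Phi(\lambda_i/\delta\times\text{discriminant})$. The two large components contribute $P_A\psi(t_A)+o(\delta)$ to the conditional mean of $a\psi(s)$. As $\delta\to0$, the mean field therefore tends, uniformly on compact sets, to

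$$\dot\zeta=-\zeta+\sum_if_i\big(\psi_i\cdot D\ell(x^*)\zeta+L_i\eta\big)\psi_i,\qquad\dot\eta=-\eta.$$

The vectors $\psi_1,\psi_2$ are independent, since $\det K\ne0$. Write $\zeta=y_1\psi_1+y_2\psi_2+\zeta'$, with $\zeta'$ in a complementary subspace, and put $\xi=(\zeta',\eta)$. The limit field has the form of Lemma 4.1, and for $\xi=0$ it reduces to (4.2).

Fix $\delta$ so small that the lemma applies. By Lemma 2.1 it only remains to show that $U$ can be reached, with positive probability, at arbitrarily late times.

iii) *Reaching $U$.* By (R1), a sample at distance less than $\kappa|\Delta|$ from a class mean is given to that class. If the class has $n$ members, one sample can thus move its mean by any vector shorter than $\kappa|\Delta|/(n+1)$.

The series $\sum1/n$ diverges, and for $d\ge2$ the pairs $m_A\ne m_B$ form a connected open set. Finitely many samples can therefore bring the two means to any prescribed distinct positions. Further samples, placed at the means, bring $p$ arbitrarily close to any prescribed value at an arbitrarily late time.

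None of these samples lies on a decision boundary, so a neighbourhood of the sequence also leads to $U$. That neighbourhood has positive probability. Q.E.D.

**LEMMA 4.2**

Let $K$ be a non-symmetric real bilinear form of rank at least three, with $K(\xi,\xi)>0$ for some $\xi$. Then there are vectors $\xi_1,\xi_2$ such that $K_{ij}=K(\xi_i,\xi_j)$ satisfies (4.1).

**PROOF**

Write $K=S+Q$, with $S$ symmetric and $Q\ne0$ skew. It suffices to find $\xi_1,\xi_2$ with

$$S(\xi_1,\xi_1)>0,\qquad Q(\xi_1,\xi_2)\ne0,\qquad\det(K_{ij})>0.\tag{4.3}$$

For we can then add a multiple of $\xi_1$ to $\xi_2$ to make $S(\xi_1,\xi_2)=0$. This preserves the determinant and gives $K_{12}=-K_{21}\ne0$. Note that $\det(K_{ij})=\det(S_{ij})+Q_{12}^2$.

If $S$ is positive definite on some plane, a small perturbation of that plane gives (4.3). Assume that there is no such plane.

We claim that there are vectors $n,n'$ with $S(n,n)=S(n,n')=0$ and $Q(n,n')\ne0$. Suppose not. Then $Q(n,\cdot)$ is a multiple of $S(n,\cdot)$ whenever $S(n,n)=0$. In particular both forms descend to the quotient by the kernel of $S$. This quotient has dimension at least three, and on it $S$ is non-singular and indefinite.

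Every null vector of $S$ is now an eigenvector of $S^{-1}Q$. The null cone of such a form is not covered by finitely many proper subspaces, so one eigenspace is the whole space. Then $Q$ is a multiple of $S$, and hence zero. This contradiction proves the claim.

For the pair $n,n'$ the determinant is $Q(n,n')^2>0$. Choose $\xi$ with $S(\xi,\xi)>0$ and $S(n,\xi)\ge0$. Then $\xi_1=n+\varepsilon\xi$ and $\xi_2=n'$ satisfy (4.3) for small $\varepsilon>0$. Q.E.D.

The next lemma shows that the margin condition supplies the positive direction and the rank. Its first part uses the link between semidefiniteness and the weak axiom of revealed preference, cf. [7].

**LEMMA 4.3**

Let $d\ge2$. For every rule:

i) $K_x(\xi,\xi)>0$ for some $x$ and $\xi$.

ii) $K_x$ has rank at least $d-1$ for some $x$.

**PROOF**

i) Take orthonormal vectors $e,e'$ and $0<\varepsilon<2\kappa$. Put

$$x(t)=(1/2,\ te+\varepsilon e'),\qquad\varphi(t)=u(x(t))\cdot e.$$

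By (2.1), $\varphi(-1)<0<\varphi(1)$. Write $(0,e)=\xi(t)+\varphi\,\ell/|\ell|^2$, with $\xi(t)\in\ell^\perp$. If $K_x(\xi,\xi)\le0$ everywhere, then

$$\varphi'=(0,e)\cdot D\ell\,(0,e)\le C|\varphi|\quad\text{on }[-1,1].$$

By Gronwall's inequality, $\varphi$ cannot then become positive after a zero. This is a contradiction.

ii) By Sard's theorem, choose a regular value $\bar u$ both of the map $z\mapsto u(1/2,z)$ and of its restriction to the unit sphere. The inverse image $\Gamma$ is a one-dimensional manifold, closed in $R^d\setminus\{0\}$ and transverse to the sphere. Since $u\cdot z>0$, the restriction is homotopic to the identity. Hence $\Gamma$ meets the sphere in an odd number of points.

Suppose that the rank of $K_x$ is at most $d-2$ everywhere. The space of $\eta\in\ell^\perp$ with $K_x(\cdot,\eta)=0$ then has dimension at least two. For such $\eta$, the vector $D\ell\,\eta$ is a multiple of $\ell$. Since $|u|=1$ the multiple is zero, so $Du\,\eta=0$.

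At the points $(1/2,z)$ with $z\in\Gamma$, the kernel of $Du$ has dimension exactly two. It therefore coincides with this space and lies in $\ell^\perp$. Consequently $\bar u\cdot dz=0$ along $\Gamma$.

Thus $\bar u\cdot z$ is constant on each component of $\Gamma$. By (2.1), $|z|$ is bounded above and away from zero on the component, which is therefore a closed curve. A closed curve crosses the sphere an even number of times, and we have a contradiction. Q.E.D.

**PROOF OF THEOREM 2.1 i)–iii)**

Part i) follows from Theorem 3.1, Lemma 2.1 and the proof of Lemma 3.1. For $d\ne2$, Lemma 3.1 shows that (b) implies (c). If $d=1$, then $\ell^\perp$ is a line and (b) is automatic. This gives ii).

Under the assumptions of iii), suppose that (b) fails. By Lemma 4.3 or by assumption, $K_x$ has rank at least three somewhere. The rule is analytic and $\Omega$ is connected. The states where $K_x$ is non-symmetric and of rank at least three therefore form a dense open set. By Lemma 4.3 i), this set contains a state $x^*$ at which $K_{x^*}$ also has a positive direction.

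Lemma 4.2 gives $\xi_1,\xi_2\in\ell(x^*)^\perp$ satisfying (4.1). These inequalities persist under small perturbations and under non-zero rescalings of the vectors. Since $u\neq0$, we may thus take the first coordinates of both vectors to be one, so that $\xi_i=\psi(t_i)$. Theorem 4.1 now applies. Q.E.D.

## 5. APPLICATIONS

### Example 1. Rules that do not depend on the coordinate system

If a rule commutes with all orthogonal transformations, then $u=z/|z|$ and $c=c(p,|z|)$. Equation (3.2) becomes an ordinary differential equation for $\rho$ as a function of $p$, and the construction in Lemma 3.1 gives a criterion.

*Every such rule therefore converges with probability one on every Gaussian mixture, in every dimension.* The hyperplane may divide the segment between the means in any ratio allowed by (R1), depending analytically but otherwise arbitrarily on $p$ and $|\Delta|$. For the ratio $1/2$ we obtain MacQueen's algorithm with two classes, and the between-class variance $|z|^2/q$ is a criterion.

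### Example 2. Hyperplanes through the midpoint

Let the hyperplane pass through $(m_A+m_B)/2=m+(1/2-p)\Delta$, with a normal vector $\phi$ for which (R1) and (R2) hold. Since $z=q\Delta$, the form $\omega$ is a positive multiple of

$$\phi\cdot(q\,d\Delta+\tfrac12\Delta\,dq)=\sqrt q\;\phi\cdot d(\sqrt q\,\Delta).\tag{5.1}$$

Suppose first that $\phi$ depends only on $\Delta$. Then $\omega$ is a positive multiple of

$$\chi+\tfrac12\,d\log q,\qquad\text{where }\chi=\frac{\phi\cdot d\Delta}{\phi\cdot\Delta}.$$

The Frobenius condition reads $\chi\wedge d\chi+\frac12\,d\log q\wedge d\chi=0$. Only the second term contains $dp$, so the condition holds exactly when $d\chi=0$.

For $d\ge3$ this means that $\chi=d\log H$ for a positive function $H$. Since $\chi$ takes the value one on the vector $\Delta$, the function $H$ is homogeneous of degree one. *For $d\ge4$, the rule thus converges on all Gaussian mixtures if and only if $\phi$ has the direction of the gradient of a positive function that is homogeneous of degree one.* In particular, the direction of $\phi$ must be constant along rays.

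As an illustration, suppress small coordinate differences, in the spirit of [14], by taking

$$\phi_i=f(\Delta_i),\qquad f(t)=t-\tanh t.$$

The function $f$ is odd and increasing, so $\phi\cdot\Delta\ge|\phi||\Delta|/d$, and (R1) holds. Along a ray $r\theta$, the direction of $\phi$ tends uniformly to that of $(\theta_i^3)$ as $r\to0$, so (R2) holds. As $r\to\infty$ it tends to $\theta$. The direction is not constant along rays, and for $d\ge4$ the classifier fails to converge, with positive probability, on some Gaussian mixture.

Formula (5.1) also shows how to repair the rule. Take instead

$$\phi_i=f(\sqrt q\,\Delta_i).$$

Then $\sum_i\int_0^{\sqrt q\Delta_i}f(t)\,dt$ is a criterion, and the classifier converges with probability one on every Gaussian mixture.

Finally, let $d=2$, and let $\phi$ be $\Delta$ turned through a fixed angle $\beta\in(0,\pi/2)$. With $\vartheta$ the polar angle of $\Delta$,

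$$\chi=d\log|\Delta|+\tan\beta\,d\vartheta.$$

This form is closed, so the rule is reciprocal. For standard normal data, the $z$-component of $G(x)$ is a positive multiple of $u(x)$, which is never parallel to $z$. There is no stationary point, and by Lemma 2.1 the classifier converges with probability zero. This proves Theorem 2.1 iv).

### Example 3. The variance-corrected threshold

The rule (1.1) uses variances and is not covered by Theorem 2.1, but Lemma 4.1 applies to it. In [9] the state is $w=(m_A,v_A,m_B,v_B)$, the gain is $1/(k+1)$, and the updates are not written out. We take the usual ones. If the sample $s$ exceeds $c$, then $(m_A,v_A)$ is increased by

$$\frac1{k+1}\big(s-m_A,\ (s-m_A)^2-v_A\big).$$

Otherwise $(m_B,v_B)$ is updated in the same way.

**THEOREM 5.1**

For every $\alpha\ne0$ there are a Gaussian mixture and a non-empty open set of states with the following property. If this algorithm is started in the set at time $k_1$, then the threshold (1.1) fails to converge with probability at least $1-C/k_1$.

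**PROOF**

The polynomial $e(t)=t-\alpha(t^2-1)$ has exactly one positive root $t_0$, and this root is simple. Also $t_0\ne-2\alpha$, since $e(-2\alpha)=-\alpha(1+4\alpha^2)$. Choose $t_A,t_B$ near $t_0$ with $e(t_A)>0>e(t_B)$, and put

$$\tau_A=1,\qquad\tau_B=\frac{t_A+2\alpha}{t_B+2\alpha}>0,\qquad a=\tfrac12\tau_Ae(t_A),\qquad b=\tfrac12\tau_Be(t_B).$$

Taking $t_B$ sufficiently close to $t_0$, we have $a>0>b$ and $a+b>0$. Define the weights $P_A=a/(a-b)$ and $P_B=-b/(a-b)$. Then

$$P_A+P_B=1,\qquad a/P_A+b/P_B=0.\tag{5.2}$$

At the state $w^*=(\tau_At_A,\ \tau_A^2,\ -\tau_Bt_B,\ \tau_B^2)$ the threshold is zero. A sample at zero, given to $A$ or to $B$, moves this state in the direction

$$r_A=(-\tau_At_A,\ \tau_A^2(t_A^2-1),\ 0,\ 0)\quad\text{or}\quad r_B=(0,\ 0,\ \tau_Bt_B,\ \tau_B^2(t_B^2-1)).$$

The differential $dc$ at $w^*$ satisfies $dc(r_A)=-a$ and $dc(r_B)=b$.

Choose two-point laws $\nu_A$ on $(0,\infty)$ and $\nu_B$ on $(-\infty,0)$ with the means and variances in $w^*$. Put $\zeta^0=r_A/P_A+r_B/P_B$. With $\mathcal N(m,v)$ denoting a normal law, take

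$$\mu=(1-2\delta)\,(P_A\nu_A+P_B\nu_B)*\mathcal N(0,\delta^2)+2\delta\,\mathcal N\big(\delta\,dc(\zeta^0),\ \delta^2/\lambda^2\big).$$

Write $w=w^*+\delta\zeta$. As $\delta\to0$, the mean field of $\zeta$ tends, uniformly on compact sets, to

$$-\mathrm{diag}(P_A,P_A,P_B,P_B)\,\zeta+(1-\sigma)r_A+(1+\sigma)r_B,\qquad\sigma=\sigma\big(\lambda\,dc(\zeta-\zeta^0)\big).$$

Put $\zeta=\zeta^0-y_1r_A+y_2r_B+\xi$, where $\xi$ has one complementary coordinate in each class. The limit field has the form of Lemma 4.1, and for $\xi=0$ it is

$$\dot y_1=-P_Ay_1+\sigma(\lambda(ay_1+by_2)),\qquad\dot y_2=-P_By_2+\sigma(\lambda(ay_1+by_2)).$$

At a stationary point (5.2) gives $ay_1+by_2=0$, and hence $y=0$. By (5.2) again, the Jacobian there has determinant $P_AP_B>0$. Its trace is $\lambda\sigma'(0)(a+b)-1$, which is positive for large $\lambda$.

For small $\delta$, Lemma 4.1 now shows that with the stated probability $w_k$ stays in a compact set and does not converge.

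Suppose that the threshold converged on this event. The recursion for $m_A$ is linear in $m_A$, apart from a convergent martingale series. Its coefficients would converge, with a strictly negative limit for the coefficient of $m_A$. Hence $m_A$ would converge. The same argument then applies to $v_A$, and to class $B$. This contradicts the non-convergence of $w_k$. Q.E.D.

**Remark**

If the threshold is held fixed at a value of order $\delta$, then by (5.2) the limit estimates give the new threshold $\delta\,dc(\zeta^0)+o(\delta)$, whatever the fixed value was. On the scale of the oscillation, the controller-oriented description of [9] is thus constant to leading order, and gives no warning. The oscillation arises because the two classes adapt at the different rates $P_A$ and $P_B$.
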